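\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Interferences and Bound States in Plastic Neural Fields: What Finitely Many Point Sources Can Write with a Bounded Learning Dose}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which connectivities can be written into a neural field by finitely many point sources that surround it. The field is deterministic and has dimension $d\ge2$, constant conduction speed, bounded Lipschitz laws for activity and plasticity, and fading synaptic traces. The sources emit arbitrary bounded signals. When the learning dose (learning rate times duration) is bounded, the connectivity is within $\eps$, in mean square, of a sum of $K$ interference fringes of pure tones. The number $K$ depends on $\eps$, the model and the dose bound. It does not depend on the signals or the learning rate, and the recurrent activity need not be stable. Conversely, one fixed model writes every such sum with bounded dose. At fixed precision and dose, the sources therefore store only $O(\log n)$ bits in the connections between $n^d$ columns of cells, and this order is attained. The description by fringes fails if spherical wavefronts are replaced by plane ones.
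\end{abstract}

\section{Introduction}

Gosselin and Lotz \cite{GL1,GL2} describe a large set of neurons by two coupled fields, one for activities and one for connectivities. In \cite{GL2} they let some points of the network emit oscillating signals, which travel at finite speed and interfere. Activity rises where the interference is constructive, and plasticity binds the cells at those places into an assembly, or bound state. Such states are the elementary objects of their later theory \cite{GL5}. The idea that memories are interference patterns goes back to \cite{Be,vH,LH}, and Izhikevich and Hoppensteadt \cite{IH} proposed to compute with the coincidences of circular waves.

The derivation in \cite{GL2} is perturbative and treats one oscillation at a time. It leaves open what this mechanism is able to record. There are three reasons to expect a great deal. A source can emit any waveform, with any bandwidth. Cells are nonlinear, so they respond to coincidences of many signals. Finally, the connections already written redirect the later signals, as a hologram does.

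We prove that all this yields nothing beyond boundedly many classical fringes, provided that the learning dose is bounded. A fringe is a sinusoid whose phase is a linear combination of differences of travel times. Theorem \ref{main} states that, whatever finitely many point sources emit, the connectivity is close in mean square to a sum of $K$ fringes, with $K$ independent of the signals. It covers all bounded Lipschitz activity and plasticity laws with fading traces, including the rate form of the plasticity rule of \cite{GL2}, and it allows recurrent feedback of any strength. For synapses that forget, and weak feedback, no bound on the dose is needed. Theorem \ref{converse} shows that every such sum is written by one fixed model. The two results together characterize the writable families of connectivities.

The main consequence is a capacity law, Theorem \ref{capacity}. Divide the tissue into $n^d$ columns. The $n^{2d}$ connections between them could hold of the order of $n^{2d}$ bits. At fixed precision and dose, a fixed set of point sources can write only $O(\log n)$ bits, and almost no prescribed assembly can be written even in part.

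The curvature of the wavefronts matters. With plane waves, four chirps write a pattern that is far from every bounded sum of fringes (Section \ref{plane}). This parallels the appearance of nilsequences in multiple correlations along linear patterns \cite{BHK}. Earlier mathematical work on neural fields includes the control of activity by spatially distributed inputs \cite{TC} and learning under periodic inputs on a ring \cite{RC}. We know of no earlier description of the connectivities reachable from point sources with arbitrary signals.

The proof has two steps. We first show that all variables of the network stay close to bounded sums of products of retarded waves. The Gronwall argument is modelled on those for measures of noncompactness \cite{De}. It closes because the recurrent input inherits this structure from the connectivity alone, however irregular the activity is. We then show that time averages of such products are sums of fringes, by a differencing argument of the kind used in \cite{PP,C2}. This step needs the weak continuity of products of waves. For three factors that is a theorem of Joly, M\'etivier and Rauch \cite{JMR} (see also \cite{C1}), and Christ \cite{C2} treats four factors under auxiliary hypotheses. We need two factors per source, and Appendix 1 proves that case. It is a tool here, and we claim no priority for it.

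Our results concern the classical equations of the field, not the path integral of \cite{GL2}. They are mean square statements, so they do not constrain single synapses or assemblies of vanishing volume. The proof uses compactness and gives no explicit bound on $K$.

The paper has three parts. Part I presents the model (Section 2) and the results (Section 3). Part II proves the structure theorem: Section 4 sets up the method, Section 5 treats the recurrent network, and Section 6 computes the time averages. Part III gives the applications, namely the synthesis of bound states, the capacity and the case of plane waves (Sections 7--9). Section 10 concludes.

\part*{I. Model, external sources and results}

We describe the equations for activities and connectivities, define the fringes, and state the three theorems.

\section{A field of interacting cells and connections}

\subsection{Activities}

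The tissue is $\Omega=(0,1)^d$, with $d\ge2$, and the conduction speed is $1$. The sources are distinct points $z_1,\dots,z_N\in\R^d$ whose convex hull contains $\overline\Omega$. Any finite set of sources can be completed to such a set by adding silent ones.

Source $j$ emits an arbitrary Borel signal $a_j:\R\to[-1,1]^q$. At time $t$, the point $x$ receives
\[
\mathbf a(x,t)=\big(a_j(t-|x-z_j|)\big)_{j\le N}.
\]
The activity $\omega$ has one component for each population of cells. It obeys
\begin{equation}\label{act}
\omega(x,t)=\int_{[0,\infty)}\Phi(x,t-r)\,\mu(dr),\qquad
\Phi(x,t)=\begin{cases}F\big(x,\mathbf a(x,t),I(x,t)\big),&t\ge0,\\ \omega^0(x),&t<0,\end{cases}
\end{equation}
with recurrent input
\begin{equation}\label{input}
I(x,t)=\int_\Omega T(x,y,t)\,\omega(y,t-|x-y|)\,dy .
\end{equation}
The filter $\mu$ is any probability measure. An exponential filter gives the Wilson--Cowan equation. The choice $\mu=\delta_0$ gives an instantaneous relation as in \cite{GL2}, when that implicit relation is solved for $\omega$. Our sources reach the cells through fixed projections, whose gains are part of $F$. Their signals also spread through $T$.

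\subsection{Connectivity functions}

Write $\omega^+=\omega(x,t)$ and $\omega^-=\omega(y,t-|x-y|)$. The connection from $y$ to $x$ carries a vector $V(x,y,t)$ of traces and a vector $W(x,y,t)$ of slow variables. The entries of the matrix $T$ are components of $W$. For $t\le0$ we have $V=V^0(x,y)$ and $W=W^0(x,y)$. For $t\ge0$,
\begin{align}
\partial_tV&=-\gamma V+H(x,y,V,\omega^+,\omega^-),\label{trace}\\
\partial_tW&=\rho\,G(x,y,V,W,\omega^+,\omega^-).\label{slow}
\end{align}
Here $\rho\in(0,1]$ is the learning rate, and $\rho t$ is the \emph{dose}. We also consider synapses that forget, for which \eqref{slow} is replaced by
\begin{equation}\label{forget}
\partial_tW=\rho\,\big(G(x,y,V,W,\omega^+,\omega^-)-W\big).
\end{equation}

\subsection{Assumptions}

The functions $F,G,H,\omega^0,V^0,W^0$ are bounded and continuous, with $x,y\in\overline\Omega$. The first three are Lipschitz in all their other arguments, uniformly in $x,y$. Let $\ell_I,\ell_W,\ell_V$ be the Lipschitz constants of $F$ in $I$, of $G$ in $W$, and of $H$ in $V$. We assume that the traces fade: $\ell_V<\gamma$.

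These data and the positions of the sources form a \emph{model}. An \emph{experiment} is a choice of the signals, of $\rho$ and of $\mu$.

Each experiment has a unique Borel solution that is bounded on bounded time intervals. Indeed, Picard iteration for $(I,V,W)$ is a contraction in the norm $\sup e^{-\beta t}(\eta|I|+|V|+|W|)$, for $\eta$ small and then $\beta$ large, because $\sup_x\int_\Omega e^{-\beta|x-y|}dy\to0$.

As an example, take $0\le\omega\le\omega_{\max}$ and the rate form of the rule of \cite[Section 2.2]{GL2}:
\begin{align*}
\partial_tC&=-C/\tau_C+\alpha_C(1-C)\omega^-,&
\partial_tD&=-D/\tau_D+\alpha_D(1-D)\omega^+,\\
\partial_t\hat T&=\rho\big[(h-\hat T)C\omega^+-D\hat T\omega^-\big],&
\partial_tT&=\rho\big[-T/\tau+\lambda\hat T\big].
\end{align*}
Here $h(x,y)\in[0,1]$ is continuous, and $\tau,\lambda$ are measured on the time scale of learning. The variables stay in a box, outside which we truncate the equations. With $V=(C,D)$, $W=(T,\hat T)$ and $\gamma$ large, the assumptions hold, since $\ell_V\le\gamma-\min(1/\tau_C,1/\tau_D)$. From now on, $C$ denotes constants.

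\section{Interference fringes and statement of the results}

The signal of source $j$ reaches the connection $(x,y)$ through $x$ and through $y$. The two travel times are
\[
\theta_j=|x-z_j|,\qquad\theta_{N+j}=|x-y|+|y-z_j|\qquad(1\le j\le N).
\]
A \emph{fringe} is a function $e^{i\xi\cdot\theta}$, where $\xi\in\R^{2N}$ and $\sum_k\xi_k=0$. It is the static pattern produced by pure tones whose frequencies cancel:
\begin{equation}\label{tones}
e^{i\xi\cdot\theta}=\prod_ke^{-i\xi_k(t-\theta_k)} .
\end{equation}
The size of $\xi$ is not restricted. Let $\cF_K$ be the set of finite linear combinations of fringes whose coefficients have absolute values summing to at most $K$. Fringes on $\Omega$ are defined in the same way from $\theta_1,\dots,\theta_N$.

\begin{theorem}[Structure]\label{main}
Fix a model, and assume one of the following.
\begin{enumerate}
\item[(a)] $W$ obeys \eqref{slow}, and $0\le t\le L/\rho$ for a fixed $L$.
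\item[(b)] $W$ obeys \eqref{forget}, $\ell_W<1$, $\ell_I\le\ell_*$, and $t\ge0$ is arbitrary. Here $\ell_*>0$ depends only on the dimensions, $\sup|F|$, $\sup|\omega^0|$, $\gamma$ and the Lipschitz constants of $G$ and $H$.
\end{enumerate}
For every $\eps>0$ there is $K$ such that, in every experiment and at every such time, each component of $W(\cdot,\cdot,t)$ is within $\eps$ in $L^2(\Omega^2)$ of a function
\begin{equation}\label{sum}
\sum_{l=1}^Kc_l\cos(\xi^l\cdot\theta+\phi_l),\qquad \sum_k\xi^l_k=0,\quad\sum_l|c_l|\le K .
\end{equation}
If also $t\ge1$, the same holds for the mean activity $t^{-1}\int_0^t\omega\,ds$, with fringes on $\Omega$.
\end{theorem}

For the converse we use the \emph{coincidence model}. Each source has two channels, $a_j=(a_j',a_j'')$. There are two populations, whose activities are measured from rest, and
\[
F=\Big(\prod_ja_j',\ \prod_ja_j''\Big),\qquad \partial_tT=\rho\,\omega^+_1\omega^-_2,\qquad T^0=0,\quad\omega^0=0 .
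\]
The products are truncated outside the unit cube.

\begin{theorem}[Synthesis]\label{converse}
In the coincidence model, every function \eqref{sum} is a uniform limit of connectivities written with dose at most $4^N\sum_l|c_l|$. Hence every continuous kernel on $\overline\Omega^2$ can be written to any accuracy with a finite dose, already by $d+1$ sources.
\end{theorem}

Fix the sources. Call a family $\mathcal T$ of real kernels \emph{writable} if, for each $\eps>0$, there are one model and one dose bound with which every member of $\mathcal T$ can be written within $\eps$ in $L^2(\Omega^2)$. The two theorems give the following characterization.

\begin{corollary}
A family $\mathcal T$ is writable if and only if $\sup_{T\in\mathcal T}\operatorname{dist}_{L^2}(T,\cF_K)\to0$ as $K\to\infty$.
\end{corollary}

Now divide $\Omega$ into $n^d$ equal cubes, called columns, and let $E_n$ average a kernel over pairs of columns. Fix one component $T$ of $W$. Let $\mathcal W$ be the set of kernels $T(\cdot,\cdot,t)$ obtained in all the experiments and at all the times allowed in Theorem \ref{main}. Let $\mathcal N(n,\eps)$ be the largest number of elements of $E_n\mathcal W$ at mutual $L^2$ distances greater than $\eps$.

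\begin{theorem}[Capacity]\label{capacity}
Assume (a) or (b), and let $\eps>0$. There are constants $C,c>0$, independent of $n$, with the following properties.
\begin{enumerate}
\item[(i)] $\log\mathcal N(n,\eps)\le C\log n$ for all $n\ge2$.
\item[(ii)] In the coincidence model with $\eps\le4^{-N-1}L$, we have $\mathcal N(n,\eps)\ge cn$.
\item[(iii)] Divide the columns into two groups by a labelling $S:\Omega\to\{-1,1\}$. For large $n$, all but a fraction $e^{-cn^d}$ of the labellings satisfy
\[
\sup_{T\in\mathcal W}\Big|\iint T(x,y)S(x)S(y)\,dx\,dy\Big|\le\eps .
\]
\end{enumerate}
\end{theorem}

The integral in (iii) is the connectivity within the groups minus the connectivity between them. So for almost every prescribed division, no choice of signals binds the groups. Statements (i) and (iii) hold for sources in any position, since silent ones may be added.

\part*{II. Structure of the written connectivity}

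We measure how far each variable is from a bounded sum of products of retarded waves. We show that the dynamics keeps this distance equal to zero, and then we average in time.

\section{Principle: sums of products of retarded waves}

\subsection{Travel times}

Let $R$ be the set of $(x,y)\in\R^{2d}$ such that $x\ne y$ and neither point is a source. It is connected because $d\ge2$, and the $\theta_k$ are real analytic on it.

\begin{lemma}\label{geom}
(i) Let $\alpha,c_1,\dots,c_{2N}\in\mathbb C$. If $\sum_kc_ke^{\alpha\theta_k}\nabla\theta_k=0$ on a nonempty open subset of $R$, then all $c_k$ vanish.

(ii) Linear combinations of fringes are dense in $C(\overline\Omega^2)$, and likewise in $C(\overline\Omega)$.
\end{lemma}

\begin{proof}
(i) By analytic continuation, the identity holds on $R$. Fix $y$ and let $x\to z_j$. The vector $\nabla_x\theta_j=(x-z_j)/|x-z_j|$ has no limit, while every other term has one. So $c_j=0$. Fixing $x$ and letting $y\to z_j$ gives $c_{N+j}=0$ in the same way.

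(ii) Let $x,x'\in\overline\Omega$, and suppose that $|x'-z_j|-|x-z_j|$ does not depend on $j$. By symmetry we may take it nonnegative. The convex set $\{z:|z-x|\le|z-x'|\}$ then contains every source, hence contains $x'$. So $x'=x$. Thus the differences of $\theta_1,\dots,\theta_N$ determine $x$, and those of $\theta_{N+1},\dots,\theta_{2N}$ determine $y$. The Stone--Weierstrass theorem applies.
\end{proof}

\subsection{The defect of a field}

Let $\cX$ be either $\Omega$, with $M=N$ travel times, or $\Omega^2$, with $M=2N$. A \emph{product} is a function
\[
\pi(X,s)=\prod_{k=1}^Mf_k\big(s-\theta_k(X)\big),\qquad X\in\cX,
\]
where the $f_k$ are complex Borel functions with $|f_k|\le1$. Let $\cB_K$ be the set of finite sums $\sum c_l\pi_l$ with $\sum|c_l|\le K$. This set is convex and invariant under conjugation and time translation. It satisfies $\cB_K\cB_{K'}\subset\cB_{KK'}$, and it contains $\cF_K$ by \eqref{tones}.

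Put
\[
\|u\|_t^2=\int_{-\infty}^t\int_\cX e^{s-t}|u(X,s)|^2\,dX\,ds,\qquad
\delta_K(u,t)=\inf_{v\in\cB_K}\|u-v\|_t .
\]
For vectors, $|\cdot|$ is the Euclidean norm and each component of $v$ lies in $\cB_K$.

A \emph{field} assigns a real function $u$ to each experiment, with a common bound at the times under consideration. Its \emph{defect} at dose $\sigma$ is
\[
\Delta_\sigma(u)=\lim_{K\to\infty}\ \sup\big\{\delta_K(u,t):\text{all experiments, }-\infty<t\le\sigma/\rho\big\}.
\]
We take $0\le\sigma\le L$ in case (a) and $\sigma=\infty$ in case (b). The index is omitted when it is the same on both sides of an inequality. Let $\chi(s)$ be the indicator function of $s\ge0$.

\begin{lemma}\label{rules}
\begin{enumerate}
\item[(i)] $\delta_K(\cdot,0)\to0$ uniformly on every set that is precompact for $\|\cdot\|_0$.
\item[(ii)] If $\Psi(X,u_1,\dots,u_r)$ is continuous for $X\in\overline\cX$ and $\ell_j$-Lipschitz in $u_j$, then
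\[
\Delta\big(\Psi(X,u_1,\dots,u_r)\big)\le\sum_j\ell_j\Delta(u_j).
\]
\item[(iii)] $\Delta(\chi u)\le\Delta(u)$.
\item[(iv)] If $\nu$ is a positive measure on $[0,\infty)$ of mass at most $m$, then its convolution in time with $u$ satisfies
\[
\delta_{mK}(\nu*u,t)\le\int\delta_K(u,t-r)\,\nu(dr).
\]
\item[(v)] $\Delta(\omega^\pm)\le C\Delta(\omega)$, where $\omega^\pm$ are fields on $\Omega^2$ and $\omega$ is a field on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{geom}, the uniform closure of the algebra $\bigcup_K\cB_K$ contains $C(\overline\cX)$. It therefore contains $e^{i\kappa s}=e^{i\kappa(s-\theta_1)}e^{i\kappa\theta_1}$ for all real $\kappa$. So the algebra is dense for $\|\cdot\|_0$. Apply this to a finite net of the precompact set.

(ii) Approximate $u_j$ by $v_j\in\cB_K$, which we may take real. Then
\[
\|\Psi(X,u)-\Psi(X,v)\|_t\le\sum_j\ell_j\|u_j-v_j\|_t .
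\]
The components of $v$ are bounded by $K$. On this range, $\Psi$ is uniformly within $\eps$ of a polynomial in $v$ whose coefficients are combinations of fringes. So $\Psi(X,v)$ is within $\eps$ of $\cB_{K'}$, where $K'$ depends only on $\Psi$, $K$ and $\eps$.

(iii) The translates of $\chi$ are precompact. By (i), for every $t$ there is $w\in\cB_{K'}$ with $\|\chi-w\|_t\le\eps/K$, where $K'$ does not depend on $t$. For $v\in\cB_K$ we get $\|\chi u-wv\|_t\le\|u-v\|_t+C\eps$.

(iv) The distance to a convex set is a convex function. Apply Jensen's inequality and the translation invariance of $\cB_K$.

(v) The maps $u\mapsto u(x,s)$ and $u\mapsto u(y,s-|x-y|)$ send products on $\Omega$ to products on $\Omega^2$. Their norms for $\|\cdot\|_t$ are at most $e^{\sqrt d/2}$.
\end{proof}

\section{Propagation through the recurrent network}

\subsection{The recurrent input}

The next estimate is the reason why no stability assumption is needed. Its right side does not involve the defect of $\omega$.

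\begin{lemma}\label{recurrent}
$\Delta(I)\le C\sup|\omega|\;\Delta(W)$.
\end{lemma}

\begin{proof}
Define
\[
\mathcal Au(x,s)=\int_\Omega u(y,s-|x-y|)\,dy .
\]
We first show that $\{\mathcal Au:|u|\le1\}$ is precompact for $\|\cdot\|_0$. The distant past contributes little, so we may work on a bounded time interval and cut off $u$ accordingly. There $\mathcal A$ is the convolution with the image of Lebesgue measure on $\{|v|\le\sqrt d\}$ under $v\mapsto(v,|v|)$. The Fourier transform of this measure is
\[
(\zeta,\kappa)\longmapsto\int_0^{\sqrt d}e^{-i\kappa r}\,\hat\varsigma(r\zeta)\,r^{d-1}dr ,
\]
where $\varsigma$ is the surface measure of the unit sphere. It tends to $0$ as $|\zeta|\to\infty$, uniformly in $\kappa$, because $\hat\varsigma$ vanishes at infinity when $d\ge2$. For bounded $\zeta$ it tends to $0$ as $|\kappa|\to\infty$, by the Riemann--Lebesgue lemma. Precompactness follows from the Kolmogorov--Riesz criterion.

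By Lemma \ref{rules}(i) and translation invariance, we therefore have
\begin{equation}\label{cone}
\sup_{|u|\le1}\ \sup_t\ \delta_{K'}(\mathcal Au,t)\longrightarrow0\qquad(K'\to\infty).
\end{equation}

It suffices to treat one entry of $T$ and one component of $\omega$. Replace $T$ in \eqref{input} by $v=\sum c_l\pi_l\in\cB_K$, keeping the true activity. This changes $I$ by at most $\sup|\omega|\,\|T-v\|_t$. Each product on $\Omega^2$ factors as
\[
\pi_l(x,y,s)=\pi_l'(x,s)\,\pi_l''(y,s-|x-y|),
\]
where $\pi_l'$ and $\pi_l''$ are products on $\Omega$. The modified input is thus
\[
\sum_lc_l\,\pi_l'\;\mathcal A(\pi_l''\omega).
\]
By \eqref{cone}, it is within $\eps$ of $\cB_{KK'}$, where $K'$ depends only on $K$, $\eps$ and $\sup|\omega|$.
\end{proof}

\subsection{Closing the loop}

Let $g$ be the field $\chi G$ in case (a) and $\chi(G-W^0)$ in case (b), with $G$ evaluated along the solution.

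\begin{proposition}\label{zero}
The fields $\omega$, $W$ and $g$ have zero defect.
\end{proposition}

\begin{proof}
Each component of $\mathbf a$ is a product, so $\Delta(\mathbf a)=0$. We have $\omega=\mu*\Phi$ and $\Phi=\omega^0+\chi(F-\omega^0)$. Lemmas \ref{rules} and \ref{recurrent} give
\[
\Delta(\omega)\le\ell_I\Delta(I)\le C\ell_I\Delta(W).
\]
Next, $V-V^0$ is the convolution of $\chi(H-\gamma V^0)$ with $e^{-\gamma r}dr$. Hence
\[
\Delta(V)\le\gamma^{-1}\big(\ell_V\Delta(V)+C\Delta(\omega)\big).
\]
Since $\ell_V<\gamma$, this gives $\Delta(V)\le C\Delta(\omega)$. Therefore
\begin{equation}\label{loop}
\Delta(g)\le(\ell_W+C\ell_I)\,\Delta(W),
\end{equation}
where $C$ depends only on the quantities listed in Theorem \ref{main}(b).

In case (a), let $0\le t\le\sigma/\rho$. For all $s\le t$,
\[
W(s)=W^0+\rho\int_0^tg(s-r)\,dr .
\]
The measure $\rho\,dr$ on $[0,t]$ has mass at most $L$. By Lemma \ref{rules}(iv),
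\[
\delta_{LK}(W-W^0,t)\le\int_0^\sigma\sup\big\{\delta_K(g,t'):\text{all experiments, }t'\le\sigma'/\rho\big\}\,d\sigma' .
\]
The integrand is bounded and nondecreasing in $\sigma'$. Letting $K\to\infty$ and using \eqref{loop}, we get
\[
\Delta_\sigma(W)\le\int_0^\sigma\Delta_{\sigma'}(g)\,d\sigma'\le C\int_0^\sigma\Delta_{\sigma'}(W)\,d\sigma' .
\]
Gronwall's lemma gives $\Delta_\sigma(W)=0$.

In case (b), $W-W^0$ is the convolution of $g$ with the probability measure $\rho e^{-\rho r}dr$. So $\Delta(W)\le\Delta(g)$. Choose $\ell_*$ such that $\ell_W+C\ell_*<1$. Then \eqref{loop} forces $\Delta(W)=0$.

In both cases, the defects of $\omega$ and $g$ vanish with that of $W$.
\end{proof}

\section{Time averages and the emergence of fringes}

\subsection{Averages of products}

The following statement is proved in Appendix 1. Weak convergence means weak-$*$ convergence in $L^\infty$.

\begin{proposition}\label{weak}
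If the functions $f^n_k$ are uniformly bounded and $f^n_k\rightharpoonup f_k$ on $\R$, then
\[
\prod_{k=1}^{2N}f^n_k(t-\theta_k)\rightharpoonup\prod_{k=1}^{2N}f_k(t-\theta_k)\qquad\text{on }\R\times\R^{2d}.
\]
\end{proposition}

It also applies on $\Omega$, by taking the last $N$ functions equal to $1$.

\begin{proposition}\label{fringe}
For every $\eps>0$ there is $K$ such that, for every product $\pi$, the function $\int_{-\infty}^0e^s\pi(\cdot,s)\,ds$ is within $\eps$ of $\cF_K$ in $L^2(\cX)$.
\end{proposition}

\begin{proof}
\emph{Reduction to periodic signals.} Up to a small uniform error, we may integrate over a fixed bounded interval. We may then take the $f_k$ periodic, with a fixed large period $P$. Write $\mathbb E$ for the average over a period. Approximate the truncated weight $e^s$, in $L^1$ of a period, by a fixed trigonometric polynomial. In each of its terms $e^{i\kappa s}=e^{i\kappa(s-\theta_1)}e^{i\kappa\theta_1}$, absorb the first factor into $f_1$ and approximate the second by Lemma \ref{geom}(ii). It remains to prove the statement for
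\[
\mathcal M(f)=\mathbb E_s\prod_kf_k(s-\theta_k).
\]

\emph{Control by Fourier coefficients.} For every $\eps>0$ there is $J$ such that, for all $P$-periodic $u_1,\dots,u_M$ bounded by $1$ and for every $k$,
\begin{equation}\label{low}
\Big|\int_\cX\mathcal M(u)\Big|\le\eps+J\sum_{|l|\le J}|\hat u_k(l)|^2 .
\end{equation}
Otherwise there are counterexamples with $J\to\infty$ and $k$ fixed. The left side is at most $1$, so $u_k\rightharpoonup0$ along them. On a subsequence, Proposition \ref{weak} then makes the left side tend to $0$, a contradiction.

Put $f^h(s)=f(s+h)\overline{f(s)}$. Then
\[
\|\mathcal M(f)\|_{L^2}^2=\mathbb E_h\int_\cX\mathcal M(f_1^h,\dots,f_M^h),
\]
and, by Parseval's identity,
\[
\mathbb E_h\big|\widehat{f_k^h}(l)\big|^2=\sum_{m}|\hat f_k(m)|^2|\hat f_k(m-l)|^2\le\|\hat f_k\|_\infty^2 .
\]
Thus \eqref{low} gives
\begin{equation}\label{U2}
\|\mathcal M(f)\|_{L^2}^2\le\eps+3J^2\min_k\|\hat f_k\|_\infty^2 .
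\end{equation}

\emph{Extraction of the tones.} We use Bochner--Fej\'er kernels. Let $|f|\le1$ and $\eta>0$. The set $\Gamma=\{l:|\hat f(l)|\ge\eta\}$ has at most $\eta^{-2}$ elements. The sets
\[
B_j=\Big\{\sum_{l\in\Gamma}n_ll:\ n_l\in\mathbb Z,\ |n_l|\le j\Big\}
\]
satisfy $|B_j|\le(2j+1)^{\eta^{-2}}$. So $|B_{j+1}|\le(1+\eta)|B_j|$ for some $j$ bounded in terms of $\eta$. For this $B=B_j$, put
\[
\kappa(s)=|B|^{-1}\Big|\sum_{l\in B}e^{2\pi ils/P}\Big|^2 .
\]
This kernel is nonnegative with mean $1$. Its coefficients $|B\cap(B+l)|/|B|$ lie in $[0,1]$, sum to $|B|$, and are at least $1-\eta$ on $\Gamma$. The periodic convolution $f^\sharp=f*\kappa$ therefore satisfies
\[
|f^\sharp|\le1,\qquad\sum_l|\widehat{f^\sharp}(l)|\le|B|,\qquad\|\hat f-\widehat{f^\sharp}\|_\infty\le\eta .
\]

Replace the $f_k$ by the $f_k^\sharp$ one at a time, and apply \eqref{U2} with $(f_k-f_k^\sharp)/2$ in place $k$. This gives
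\[
\|\mathcal M(f)-\mathcal M(f^\sharp)\|_{L^2}\le2M(\eps+3J^2\eta^2)^{1/2},
\]
which is small if we choose $\eps$ and then $\eta$. Finally,
\[
\mathcal M(f^\sharp)=\sum_{l_1+\dots+l_M=0}\ \prod_k\widehat{f_k^\sharp}(l_k)\,e^{-2\pi il_k\theta_k/P}
\]
belongs to $\cF_K$, with $K$ depending only on $\eta$ and $M$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For a field $u$, put $\bar u(t)=\int_{-\infty}^te^{s-t}u(s)\,ds$. By the Cauchy--Schwarz inequality, $\|\bar u(t)-\bar v(t)\|_{L^2(\cX)}\le\|u-v\|_t$. Propositions \ref{zero} and \ref{fringe} thus show that the components of $\bar g(t)$ and $\bar\omega(t)$ are within $\eps$ of $\cF_K$. The number $K$ is the same for all experiments and all times considered.

Since $u=\bar u+\partial_t\bar u$, we have
\begin{align*}
W(t)-W^0&=\rho\bar g(t)+\rho\int_0^t\bar g(s)\,ds&&\text{in case (a),}\\
W(t)-W^0&=\rho\bar g(t)+(1-\rho)\int_0^\infty\rho e^{-\rho r}\bar g(t-r)\,dr&&\text{in case (b),}\\
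\frac1t\int_0^t\omega\,ds&=\frac1t\Big(\bar\omega(t)-\bar\omega(0)+\int_0^t\bar\omega(s)\,ds\Big).
\end{align*}
The right sides are integrals against measures of total variation at most $1+L$, $1$ and $3$, respectively (the last for $t\ge1$). By convexity, and by Lemma \ref{geom}(ii) for $W^0$, the components of $W(t)$ and of the mean activity are within $C\eps$ of $\cF_{K'}$, for a fixed $K'$.

To bound the number of terms we use Maurey's argument \cite{Pi}. An element of $\cF_{K'}$ is the expectation of a random fringe multiplied by a scalar of modulus at most $K'$. The mean of $m$ independent copies has mean square error at most $K'^2/m$, so one realization does as well. Take $m\ge(K'/\eps)^2$ and then take real parts. \qed

\part*{III. Applications}

We show that the fringes can be synthesized, count the connectivities that can be distinguished, and explain the role of curvature.

\section{Synthesis of bound states}\label{synth}

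\begin{proof}[Proof of Theorem \ref{converse}]
Take $\mu=\delta_0$, and list the channels as $(b_1,\dots,b_{2N})=(a_1',\dots,a_N',a_1'',\dots,a_N'')$. For $t\ge\max\theta$, where the maximum is over all $k$ and $\overline\Omega^2$, the coincidence model reads
\[
\partial_tT=\rho\prod_kb_k(t-\theta_k).
\]

Suppose that $|f_k|\le1$ and that $p=\operatorname{Re}\prod_kf_k(t-\theta_k)$ does not depend on $t$. Split each $f_k$ into its real and imaginary parts. This writes $p$ as a sum of at most $4^N$ products of real functions bounded by $1$, the signs being absorbed into the first factor.

To write $cp$, with $c>0$, devote an interval of length $c/\rho$ to each of these products. During an interval that starts at $t_0$, the channels emit the factors of the corresponding product, delayed by $t_0$. Apart from a transient of length $\max\theta$, the increment of $T$ is $\rho$ times the integral of that product over $[0,c/\rho]$. The increments therefore add up to $cp+O(\rho)$, uniformly on $\Omega^2$. The dose is at most $4^Nc$.

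By \eqref{tones}, each term of \eqref{sum} has the form $cp$. Write the terms in succession and let $\rho\to0$. The last assertion follows from Lemma \ref{geom}(ii), with the sources at the vertices of a simplex that contains $\overline\Omega$.
\end{proof}

In particular, the bound on the dose cannot be dropped from Theorem \ref{main}(a).

\section{Storage capacity}

The following standard estimate is proved in Appendix 2.

\begin{lemma}\label{osc}
Let $\phi_1,\dots,\phi_m$ be real analytic on a connected open set containing almost all of $\Omega^2$, and linearly independent modulo constants. For every $\eta>0$ there is $A$ such that
\[
\|E_ne^{i\xi\cdot\phi}\|_{L^2}\le\eta\qquad\text{whenever }n\ge A\text{ and }|\xi|\ge An .
\]
In particular, $\int_{\Omega^2}e^{i\xi\cdot\phi}\to0$ as $|\xi|\to\infty$.
\end{lemma}

It applies to the travel times, by Lemma \ref{geom}(i) with $\alpha=0$.

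\begin{proof}[Proof of Theorem \ref{capacity}]
(i) Take $K$ from Theorem \ref{main} with accuracy $\eps/10$, and put $\eta=\eps/(10K)$. Let $n\ge A$. If $|\xi|\ge An$, then $E_n\cos(\xi\cdot\theta+\phi)$ is within $\eta$ of $0$. If $|\xi|<An$, round $\xi$ and $\phi$ to a grid whose mesh is a small multiple of $\eta$. In either case the function is within $\eta$ of one of $(Cn)^{2N}$ fixed functions.

Round also the coefficients $c_l$ to within $\eta$. Then $E_n\mathcal W$ is covered by $(Cn)^{2NK}$ balls of radius less than $\eps/2$, which proves the bound. For each of the finitely many $n<A$, the set $E_n\mathcal W$ is bounded and finite dimensional.

(ii) Put $\psi=\theta_1-\theta_2$. By Lemma \ref{osc}, there is $A$ with $|\int e^{i\lambda\psi}|\le1/6$ for all $\lambda\ge A$. The functions $\cos(jA\psi)$, for $j=1,2,\dots$, are then at mutual squared distances at least $1/2$. Since $\psi$ is Lipschitz, $E_n$ changes them by at most $1/10$ when $j\le cn$.

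Put $c_0=4^{-N}L$. By Theorem \ref{converse}, each $c_0\cos(jA\psi)$ is written within $c_0/10$ with dose at most $L$. After averaging, the written kernels are at distances at least $(2^{-1/2}-0.4)c_0>c_0/4$.

(iii) By (i), $E_n\mathcal W$ has an $\eps/2$-net of at most $n^C$ of its own elements, and these are uniformly bounded. Fix an element $T$ of the net and choose the labels independently and uniformly. The integral has expectation $O(n^{-d})$, and changing one label changes it by $O(n^{-d})$. By the bounded differences inequality, its absolute value exceeds $\eps/2$ with probability at most $2e^{-c'n^d}$ when $n$ is large. Take a union bound over the net, and note that the integral is the same for $T$ and $E_nT$.
\end{proof}

\section{Plane waves}\label{plane}

Let $d=2$ and $N=4$. Replace the travel times $|x-z_j|$ by $2\pm x_1$ and $2\pm x_2$, those of four plane waves. The fringes now have phases in the span of $x_1,x_2,y_1,y_2$ and $|x-y|$. With $s=t-2$,
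\[
(s-x_1)^2+(s+x_1)^2-(s-x_2)^2-(s+x_2)^2=2x_1^2-2x_2^2 .
\]
Apply the construction of Section \ref{synth} to the chirps $e^{\pm i\lambda s^2}$. It writes
\[
u_\lambda=\cos\big(2\lambda(x_1^2-x_2^2)\big)
\]
to any accuracy, with a dose independent of $\lambda$.

By Lemma \ref{osc}, as $\lambda\to\infty$, the inner product of $u_\lambda$ with a fringe tends to $0$ uniformly over all fringes, while $\|u_\lambda\|_{L^2}\to2^{-1/2}$. So the distance from $u_\lambda$ to $\cF_K$ tends to $2^{-1/2}$ for every $K$. Theorem \ref{main} is thus false for plane waves.

\section{Conclusion}

For finitely many point sources and a bounded dose, the bound states described in \cite{GL2} are in essence the only ones. The written connectivity is, in mean square, a bounded superposition of fringes of pure tones. Bandwidth, nonlinearity and recurrent feedback do not enlarge this class, and its capacity is logarithmic in the resolution. To record an arbitrary pattern, the dose or the number of sources must grow with the resolution. We have not determined how fast they must grow.

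\section*{Appendix 1 Proof of Proposition \ref{weak}}

As in \cite{JMR}, we argue by contradiction with limiting measures. As in \cite{C1,C2}, we reduce to one frequency scale and to an equation for the local frequencies.

Write $p=(t,X)$ and $\varphi_k(p)=t-\theta_k(X)$. By Lemma \ref{geom}(i), the vectors $\nabla\varphi_k=(1,-\nabla\theta_k)$ are pairwise nonparallel on an open set $U\subset\R\times R$ of full measure. We work with any $m\ge2$ of the functions $\varphi_k$, relabelled $\varphi_1,\dots,\varphi_m$.

\subsection*{1.1 The equation for the local frequencies}

The first lemma is in the spirit of the regularity theory of functional equations \cite{Ja}.

\begin{lemma}\label{lip}
Let $\psi_k$ be real Borel functions with $\sum_k\psi_k(\varphi_k)=0$ on a measurable set $E\subset U$. Up to a null set, $E$ is a countable union of sets on each of which $\psi_k(\varphi_k)=\tilde\psi_k(\varphi_k)$ for all $k$, with $\tilde\psi_k$ Lipschitz.
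\end{lemma}

\begin{proof}
By exhaustion, it suffices to find one such subset of positive measure when $|E|>0$. After shrinking $E$, truncating and scaling, we may assume $|\psi_k|\le1$.

Magnify a small neighbourhood of a density point of $E$, and rescale each $\varphi_k$ affinely. On a fixed ball, $E$ then has almost full measure, and $\varphi_k(p)$ is as close as we wish in $C^2$ to $e_k\cdot p$. Here the $e_k$ are fixed, pairwise nonparallel unit vectors. Put
\[
b=\tfrac12\big(1-\max_{j\ne k}|e_j\cdot e_k|\big)>0 .
\]
For $|s|\le1$ and $w\perp e_k$ with $|w|\le b$, let $p_k(s,w)$ be the point of the line $w+\R e_k$ near $w+se_k$ at which $\varphi_k=s$. Give $w$ a fixed smooth probability density, compactly supported in $|w|<b$.

For $j\ne k$, the function $\varphi_j(p_k(s,w))$ takes its values in $[-1,1]$, by the choice of $b$. Its derivative in one fixed direction of $w$ is bounded below. By a change of variables, its law has a bounded density, which is a Lipschitz function of $s$ with values in $L^1$. All these bounds are independent of the magnification.

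Let $S_k$ be the set of $s\in[-1,1]$ for which $p_k(s,w)\notin E$ with probability at most $\eta$. If the magnification is large enough, $[-1,1]\setminus S_k$ has measure at most $\eta$. For $h>0$, let $\ell<\infty$ be the least number such that
\[
|\psi_k(s)-\psi_k(s')|\le\ell\,(|s-s'|+h)\qquad\text{for all }k\text{ and }s,s'\in S_k .
\]
Define $\psi_k^*=\psi_k$ on $S_k$. Elsewhere, let $\psi_k^*(s)$ be $\inf_{s'\in S_k}(\psi_k(s')+\ell|s-s'|)$, truncated to $[-1,1]$. Then $\psi_k^*$ satisfies the same inequality everywhere, with constant $2\ell$. Put
\[
Z(s,w)=-\sum_{j\ne k}\psi_j^*\big(\varphi_j(p_k(s,w))\big).
\]
For $s,s'\in S_k$ we have three facts.
\begin{itemize}
\item $Z(s,w)-Z(s',w)=\psi_k(s)-\psi_k(s')$, except with probability $C\eta$.
\item Both sides of this equality are always bounded by $C\ell(|s-s'|+h)$.
\item The expectation of its left side is at most $C|s-s'|$ in absolute value.
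\end{itemize}
Hence $\ell\le C+C\eta\ell$. For small $\eta$ this gives $\ell\le2C$, for every $h$. So $\psi_k$ is Lipschitz on $S_k$, and it has a Lipschitz extension. For small $\eta$, the points of $E$ with $\varphi_k\in S_k$ for all $k$ form a set of positive measure.
\end{proof}

\begin{lemma}\label{nores}
Let $\psi_k$ be real Borel functions with $\sum_k\psi_k(\varphi_k)\nabla\varphi_k=0$ on $E\subset U$. Then $\psi_k(\varphi_k)=0$ almost everywhere on $E$, for every $k$.
\end{lemma}

\begin{proof}
The time component of the equation is $\sum_k\psi_k(\varphi_k)=0$. By Lemma \ref{lip}, we may split $E$ into pieces and replace $\psi_k$ by a Lipschitz function $\psi_k^0$ on each piece.

A Lipschitz function that vanishes on a set has zero gradient almost everywhere on that set. Differentiating in $t$ therefore gives $\sum_k(\psi_k^0)'(\varphi_k)=0$ almost everywhere on the piece. We apply Lemma \ref{lip} to this equation, and repeat. On successively finer pieces we obtain Lipschitz functions $\psi_k^j$ with $(\psi_k^{j})'(\varphi_k)=\psi_k^{j+1}(\varphi_k)$ almost everywhere.

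The vector equation can thus be differentiated any number of times, almost everywhere on $E$, by the usual rules. This means that, for almost every $p\in E$, the formal series $g_k(u)=\sum_j\psi_k^j(\varphi_k(p))u^j/j!$ satisfy
\begin{equation}\label{formal}
\sum_kg_k\big(\varphi_k(p+v)-\varphi_k(p)\big)\,\nabla\varphi_k(p+v)=0
\end{equation}
as formal series in $v$.

We show that \eqref{formal} has no nonzero solution in complex formal series. For $j\ge m-1$, the $j$-th powers of $m$ pairwise nonparallel linear forms are linearly independent. Looking at the lowest order terms of the time component, we see that a solution is determined by its coefficients of order less than $m-1$. So the solutions form a finite dimensional space.

Differentiation in $t$ shows that this space is stable under $(g_k)\mapsto(g_k')$. If it is nonzero, it contains an eigenvector $g_k(u)=c_ke^{\alpha u}$. The spatial component of \eqref{formal} is then an identity between analytic functions, and it contradicts Lemma \ref{geom}(i).
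\end{proof}

\subsection*{1.2 One frequency scale}

We prove Proposition \ref{weak} by induction on the number $m$ of factors. For one factor it follows from Fubini's theorem. Assume it for any $m-1$ of the $\varphi_k$.

It suffices to test against $\beta\in C_c^\infty(U)$, supported in a small ball on which each pair $(\varphi_j,\varphi_k)$ is part of a coordinate system. Put
\[
\Lambda(f)=\int\beta\prod_{k=1}^mf_k(\varphi_k)\,dp .
\]
Let $\epsilon(\lambda)$ be the supremum of $|\Lambda(f)|$ over functions $|f_k|\le1$ with spectrum in $[-16\lambda,16\lambda]$, one of which has no spectrum in $(-\lambda,\lambda)$. We claim that $\epsilon(\lambda)\to0$ as $\lambda\to\infty$.

Suppose not, and take such functions $f^n_k$ with $\lambda_n\to\infty$ and $|\Lambda(f^n)|$ bounded below. We may assume that the function with no low frequencies is $f_1^n$.

Let $\mathcal K$ be the compact space of $16$-Lipschitz functions on $\R$ bounded by $1$, with locally uniform convergence. By Bernstein's inequality, the profile $Y_k^n(s)=f_k^n(s+\cdot/\lambda_n)$ belongs to $\mathcal K$. Along a subsequence, the maps $s\mapsto Y_k^n(s)$ generate Young measures $\nu_{k,s}$ on $\mathcal K$, and the maps $p\mapsto(Y^n_k(\varphi_k(p)))_k$ generate Young measures $\mathbb P_p$ on $\mathcal K^m$.

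For almost every $p$ these measures have two properties. First, by the induction hypothesis, any $m-1$ coordinates of $\mathbb P_p$ are independent, with laws $\nu_{k,\varphi_k(p)}$. Second, for every vector $v$, the measure $\mathbb P_p$ is invariant under translating each $Y_k$ by $\nabla\varphi_k(p)\cdot v$. This holds because replacing $p$ by $p+v/\lambda_n$ does not change weak limits, and it translates the profiles in this way up to $O(1/\lambda_n)$.

Likewise, almost every $\nu_{k,s}$ is translation invariant. By Bochner's theorem there are finite measures $\Sigma_{k,s}$, measurable in $s$, with
\[
\int Y(u)\overline{Y(0)}\,d\nu_{k,s}(Y)=\int e^{iu\xi}\,\Sigma_{k,s}(d\xi).
\]
Take a Schwartz function $\kappa$ whose Fourier transform equals $1$ at $0$ and is supported in $(-1,1)$. Then $\int\kappa Y=0$ for $\nu_{1,s}$-almost every $Y$. Hence $\Sigma_{1,s}(\{0\})=0$.

Since $\Lambda(f^n)$ does not tend to $0$, we have $\int\prod_kY_k(0)\,d\mathbb P_p\ne0$ on a set of $p$ of positive measure. Fix such a $p$, and write $\Sigma_k=\Sigma_{k,\varphi_k(p)}$. The vectors $\prod_{k<m}Y_k(0)$ and $\overline{Y_m(0)}$ are not orthogonal in $L^2(\mathbb P_p)$. So their spectral measures for the above group of translations are not mutually singular.

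By independence, the first spectral measure is the image of $\bigotimes_{k<m}\Sigma_k$ under $\xi\mapsto\sum_{k<m}\xi_k\nabla\varphi_k(p)$. The second is the image of $\Sigma_m$ under $\xi_m\mapsto-\xi_m\nabla\varphi_m(p)$, and it is carried by the line $\R\nabla\varphi_m(p)$.

For $j<m$, once the other frequencies are fixed, at most one value of $\xi_j$ puts the sum on this line. By Fubini's theorem, the part of the first measure on the line therefore comes from the countably many tuples made of atoms. One of the corresponding points must be an atom of the second measure. Thus there are atoms $\xi_k$ of $\Sigma_k$ with
\[
\sum_{k=1}^m\xi_k\nabla\varphi_k(p)=0,\qquad\xi_1\ne0 .
\]

Every atom of $\Sigma_{k,s}$ equals $\inf\{\xi:\Sigma_{k,s}((-\infty,\xi])\ge r\}$ for some rational $r$. These quantiles are countably many measurable functions of $s$. One choice of them gives $\xi_k=\psi_k(\varphi_k(p))$ on a set of $p$ of positive measure. This contradicts Lemma \ref{nores}, and the claim is proved.

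\subsection*{1.3 Summation over the scales}

We may assume that $|f_k|\le1$ and that the $f_k$ are supported in a fixed interval. Let $P_j$ be the Fourier multiplier $\hat\kappa(2^{-j}\xi)$, where now $\hat\kappa$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $Q_j=P_j-P_{j-1}$.

The difference $\Lambda(P_jf)-\Lambda(P_{j-1}f)$ is a sum of $m$ terms. Each has one factor $Q_jf_k$, and its other factors are $P_jf_l$ or $P_{j-1}f_l$. Fix $r$ with $2^r\ge8m$, and replace these other factors one at a time by $P_{j-r}f_l$.

In the term where all have been replaced, the sum of the $m$ frequencies is at least $2^{j-2}$ in absolute value. The Fourier transforms of the factors have $L^1$ norm $O(2^j)$. Integrating by parts $m+1$ times in $t$ shows that this term is $O(2^{-j})$.

Every other term contains a factor $u=Q_jf_k$ and a factor $u'=R_jf_l$, where $R_j$ is $P_j-P_{j-r}$ or $P_{j-1}-P_{j-r}$. Insert $P_{j+1}-P_{j-2}$ in front of $u$ and $P_{j+1}$ in front of $u'$, which changes nothing. Regard the term as a bilinear form in $(u,u')$.

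Its norm on $L^\infty\times L^\infty$ is at most $C\epsilon(2^{j-2})$. Its norm on $L^1\times L^1$ is at most $C$, because $\varphi_k$ and $\varphi_l$ are coordinates. By the Riesz--Thorin theorem, the term is at most
\[
C\epsilon(2^{j-2})^{1/2}\,\|Q_jf_k\|_2\,\|R_jf_l\|_2 .
\]
Sum over $j>J$ with the Cauchy--Schwarz inequality and Plancherel's theorem. Since $\Lambda(P_jf)\to\Lambda(f)$, we obtain
\[
|\Lambda(f)-\Lambda(P_Jf)|\le C2^{-J}+C\sup_{j>J}\epsilon(2^{j-2})^{1/2},
\]
which tends to $0$ uniformly in $f$. If $f_k^n\rightharpoonup f_k$, then $P_Jf_k^n\to P_Jf_k$ pointwise and boundedly for each $J$. Hence $\Lambda(f^n)\to\Lambda(f)$, and the induction is complete. \qed

\section*{Appendix 2 Proof of Lemma \ref{osc}}

For each unit vector $\zeta$, the gradient of $\zeta\cdot\phi$ is analytic and not identically zero, so it vanishes only on a null set. By Fatou's lemma and the compactness of the sphere, the measure of $\{|\nabla(\zeta\cdot\phi)|<b\}\cap\Omega^2$ tends to $0$ with $b$, uniformly in $\zeta$. We can therefore choose $b>0$ and a compact set $Q$ in the domain of analyticity such that, for every $\zeta$, the points of $Q$ with $|\nabla(\zeta\cdot\phi)|\ge b$ fill all of $\Omega^2$ except a set of measure $\eta^2/2$.

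Let $n$ be large, and consider a pair of columns that contains such a point. On this cube the second derivatives of $\zeta\cdot\phi$ are uniformly bounded, and one partial derivative stays at least $b/(4d)$ in absolute value. One integration by parts in that variable bounds the average of $e^{i\lambda\zeta\cdot\phi}$ over the cube by $Cn/\lambda$. The remaining cubes have total measure at most $\eta^2/2$. Thus
\[
\|E_ne^{i\xi\cdot\phi}\|_{L^2}^2\le\eta^2/2+(Cn/|\xi|)^2,
\]
which proves the estimate. The last assertion follows from $|\int u|\le\|E_nu\|_{L^2}$. \qed

\end{document}
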